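\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kp}{\varkappa}
\newcommand{\eqset}{\coloneqq}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Almost Optimal Stochastic Optimization of LogSumExp\\ with Convex Lipschitz Losses}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The LogSumExp of $n$ losses is the objective of distributionally robust optimization (DRO) with a Kullback--Leibler (KL) penalty. We determine how many evaluations of individual losses and their subgradients are needed to minimize it. Suppose that the losses are convex and $G$-Lipschitz on a convex set of diameter $D$, put $R=GD$, and let the second moment of the Gibbs weights be at most $\kp$ on the whole set. For $4\le\kp\le n$, $R\ge2$ and accuracy $\eps\le1/60$, the randomized query complexity in unrestricted dimension is
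\[
 \min\{n,\ \kp R^2/\eps^2\}+\kp R^{2/3}+R^2/\eps^2
\]
up to a subpolynomial factor. Earlier bounds either multiply the number of stochastic gradient steps by $\kp$ or require about $R^{2/3}$ passes over the data. We avoid both products by bagging: the mean of any points that keep the losses of a random batch of size $\widetilde O(n/\Delta+\kp)$ below an attainable level keeps \emph{all} losses below that level plus $2\Delta$, in every dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

Consider the problem
\begin{equation}\label{eq:F}
 F^\star\eqset\min_{\theta\in\Theta}F(\theta),\qquad
 F(\theta)\eqset\log\Bigl(\frac1n\sum_{i=1}^n e^{\ell_i(\theta)}\Bigr),
\end{equation}
where the losses $\ell_i$ are convex and $G$-Lipschitz, and $\Theta\subset\R^d$ is a compact convex set of diameter at most $D$. It arises in DRO with a KL or an unbalanced optimal transport (OT) penalty, and as the usual smoothing of a maximum. In these applications $n$ and $d$ are large. So is $R\eqset GD$, because the losses are divided by a small temperature.

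A subgradient of $F$ averages the subgradients of the losses with the Gibbs weights $w_i(\theta)\eqset e^{\ell_i(\theta)-F(\theta)}$. The difficulty is that these weights move with $\theta$. One can estimate them from fresh samples at each of about $R^2/\eps^2$ steps, and pay every time for their second moment $\kp$. Alternatively, one can compute them in a pass over the data and reuse them while they remain accurate. The best methods of the second kind make about $R^{2/3}$ passes. The two approaches thus cost $\kp R^2/\eps^2$ and at least $nR^{2/3}$ evaluations, respectively.

\citet{gladin2025} analyze stochastic optimization of LogSumExp under the assumption that $\kp$ bounds the second moment on all of $\Theta$, and use it to control the bias of a SoftPlus surrogate. In this work we show that the same assumption, combined with convexity, has a global consequence: at additive accuracy $\Delta$, batches of about $n/\Delta+\kp$ losses control all $n$ of them. Our method keeps weights at several accuracies $1\lesssim\Delta\lesssim R^{2/3}$ and refreshes those of accuracy $\Delta$ about $\Delta$ times. Each scale then costs about $n+\kp\Delta$ evaluations, and the total is almost optimal.

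\textbf{Related works.}
The Safe KL method of \citet{gladin2025} needs $O(\kp^2R^2/\eps^4)$ iterations. It assumes only a mean-square bound on the subgradients, whereas we assume that every loss is Lipschitz. \citet{iashchinskaia2026} improve the dependence on accuracy to $\eps^{-2}$ for smooth bounded losses, and \citet{wei2026} obtain $\eps^{-2}$ for bounded losses by a mirror step on the normalizer. \citet{levy2020} study batch and multilevel gradient estimators for DRO. These guarantees do not exploit the finiteness of $n$.

\citet{carmon2021} minimize the maximum of $n$ losses by applying ball acceleration to LogSumExp. \citet{asi2021} sharpen their bound, and \citet{carmon2022} extend it to $f$-divergence DRO. In our normalization this costs $\widetilde O(nR^{2/3}+R^2)$ already at accuracy $\log n$, and \citet{carmon2021} prove that this is optimal when the weights are unrestricted. \citet{gladin2026max} study subgradient steps on the maximum of a random batch. Variance reduction for smooth strongly convex DRO is developed by \citet{mehta2024}.

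Our method borrows several ideas. Averaging over random subsamples is the bagging of \citet{breiman1996}; see \citet{larsen2023} for its optimality in classification. Classical constraint sampling \citep{clarkson1995,calafiore2005} bounds the \emph{number} of violated constraints in terms of the dimension, while our lemma bounds the \emph{largest} violation. We also use multiplicative weights with an oracle of bounded width \citep{plotkin1995,christiano2011}, relaxation steps \citep{polyak1969}, sampled tests of expectation constraints \citep{lan2020}, contraction toward the current point \citep{doikov2020}, and the exponentiated softmax of \citet{carmon2021}.

\textbf{Contributions.} For convex Lipschitz losses whose Gibbs weights have second moment at most $\kp$ throughout $\Theta$, we prove the following.
\begin{enumerate}
 \item Problem \eqref{eq:F} can be solved to accuracy $\eps$ with $(n+\kp R^{2/3}+R^2/\eps^2)^{1+o(1)}$ queries. This improves on the better of the two approaches above by a factor of up to $R^{2/3-o(1)}$.
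 \item The main tool is a dimension-free bagging inequality (Proposition~\ref{prop:bag}), which holds for every rule that chooses a feasible point for a batch.
 \item Together with a sampling method for very large $n$, our bound is optimal up to a subpolynomial factor, jointly in $4\le\kp\le n$, $R\ge2$ and $\eps\le1/60$, when the dimension is unrestricted.
\end{enumerate}

\textbf{Notation.}
We write $[n]=\{1,\dots,n\}$, $t_+=\max\{t,0\}$ and $M(\theta)\eqset\max_i\ell_i(\theta)$, so that $F\le M\le F+\log n$. The norm is Euclidean and $\Pi$ is the projection onto $\Theta$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $\widetilde O$ hides logarithmic factors. Throughout,
\[
 \Lambda\eqset\lceil\log_2(16nR/\eps)\rceil .
\]

\section{Query Complexity of LogSumExp}\label{sec:main}

A \emph{query} is a pair $(i,\theta)\in[n]\times\Theta$. It returns $\ell_i(\theta)$ and a subgradient $g_i(\theta)$.

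\begin{assumption}\label{asmp}
The set $\Theta$ is compact and convex with diameter at most $D$. Each $\ell_i$ is convex, $\|g_i(\theta)\|\le G$ on $\Theta$, and
\[
 \frac1n\sum_{i=1}^n w_i(\theta)^2\le\kp\qquad\text{for all }\theta\in\Theta .
\]
\end{assumption}

The last condition always holds with $\kp=n$, so we take $1\le\kp\le n$. By Jensen's inequality it implies a bound on the KL divergence of the Gibbs measure,
\begin{equation}\label{eq:KL}
 \frac1n\sum_{i=1}^n w_i(\theta)\log w_i(\theta)\le\log\kp\qquad\text{for all }\theta\in\Theta .
\end{equation}
After rescaling $\theta$, we assume $G=1$ and $D=R$ everywhere except in Section~\ref{sec:app}.

Let $Q=Q(n,\kp,R,\eps)$ be the least query budget with which a randomized algorithm finds, with probability at least $2/3$, a point satisfying $F\le F^\star+\eps$. The algorithm knows $\Theta$ and the parameters, and must work for all instances satisfying Assumption~\ref{asmp} in all dimensions.

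\begin{theorem}\label{thm:main}
Let $1\le\kp\le n$, $R\ge2$ and $0<\eps\le1$.
\begin{enumerate}[label=(\roman*)]
 \item\label{it:new} For every integer $J\ge1$,
 \[
  Q\le\Lambda^{CJ}\Bigl(nR^{2/(3J)}+\kp R^{2/3}+\frac{R^2}{\eps^2}\Bigr).
 \]
 This remains true if the second-moment condition is weakened to \eqref{eq:KL}.
 \item\label{it:sample} $Q\le C\kp R^2\eps^{-2}\log^2(2R/\eps)$.
 \item\label{it:lower} If $\kp\ge4$ and $\eps\le1/60$, then
 \[
  Q\ge c\Bigl(\min\Bigl\{n,\frac{\kp R^2}{\eps^2}\Bigr\}+\kp\Bigl(\frac{R}{\log\kp}\Bigr)^{2/3}+\frac{R^2}{\eps^2}\Bigr).
 \]
\end{enumerate}
\end{theorem}

Part \ref{it:new} is the main result. Part \ref{it:sample} combines standard estimators, and two of the terms in \ref{it:lower} follow by reduction from \citet{carmon2021}. All proofs are in Appendices~\ref{app:upper} and~\ref{app:rest}.

\begin{corollary}\label{cor:tight}
Let $4\le\kp\le n$, $R\ge2$, $0<\eps\le1/60$, and put
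$N\eqset\min\{n,\kp R^2/\eps^2\}+\kp R^{2/3}+R^2/\eps^2$. Then
\[
 \frac{cN}{\log N}\le Q\le N\exp\bigl(C\sqrt{\log N\,\log\log N}\bigr).
\]
\end{corollary}

For example, take $n=R^2$, $\kp=R$ and constant $\eps$. Sampling gives $\widetilde O(R^3)$ and ball acceleration gives $\widetilde O(R^{8/3})$, while $Q=R^{2+o(1)}$. The rest of this section describes the method behind part \ref{it:new}.

\subsection{Bagging Controls All Losses}

The bound on the weights is used only through the next observation. Put
\[
 b\eqset2\log(2n),\qquad k\eqset\lceil n/(4\kp)\rceil .
\]

\begin{lemma}\label{lem:flat}
Under \eqref{eq:KL}, at every $\theta\in\Theta$ at least $k$ indices satisfy $\ell_i(\theta)\ge M(\theta)-b$.
\end{lemma}

Hence a batch of $\widetilde O(\kp)$ losses estimates $M$ at any fixed point. This says nothing about a point chosen after seeing the batch, and a covering argument would cost a factor of $d$. The \emph{mean} of such points, however, can be controlled. For $\Delta\ge1$ define the batch size
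\begin{equation}\label{eq:r}
 r(\Delta)\eqset\min\bigl\{n,\lceil nb/\Delta+4\kp\log R\rceil\bigr\}\le5\Lambda\,(n/\Delta+\kp).
\end{equation}

\begin{proposition}[Bagging inequality]\label{prop:bag}
Assume \eqref{eq:KL}, and let $\Delta\ge1$ and $h\ge\min_\Theta M$. Let $S$ be a uniformly random subset of $[n]$ of size $r(\Delta)$. If $Z$ is any random point of $\Theta$ such that almost surely $\ell_i(Z)\le h$ for all $i\in S$, then
\[
 M(\E Z)\le h+2\Delta .
\]
\end{proposition}

The proof excludes indices from the batch one at a time. If the mean had a large violation, then excluding a nearly maximal index would increase the violation of the conditional mean by a fixed factor. Lemma~\ref{lem:flat} allows $k$ such steps, after which the violation would exceed $R$.

\subsection{A Hierarchy of Solvers}

Weights that have already been computed are stored in functions that are cheap to sample.

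\begin{definition}
A \emph{model of order $m$} is a function $\phi=\E\phi_\xi$, where $\xi$ has a known finite distribution and each $\phi_\xi\colon\Theta\to[0,mR]$ is convex. The value of $\phi_\xi$ at a point, and a subgradient of norm at most $m$, must be computable with $m$ queries. A \emph{task} is a triple $(\phi,A,h)$ whose feasible set
\[
 K(\phi,A,h)\eqset\{u\in\Theta:\ \phi(u)\le A,\ M(u)\le h\}
\]
is nonempty.
\end{definition}

We will solve about $R^{2/3}$ tasks and cannot afford $R^2/\eps^2$ gradient steps for each. We therefore charge queries to the progress made toward the feasible set.

\begin{definition}\label{def:solver}
A \emph{procedure of order $m$} receives a task with a model of order $m$ and a point $z\in\Theta$, and returns a random $z'\in\Theta$. It has \emph{slack} $\sigma$ and \emph{cost} $(a,\beta)$ if the following holds whenever $A+\sigma\le2$. Almost surely $\phi(z')\le A+\sigma$, and for every $u\in K(\phi,A,h)$,
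\begin{equation}\label{eq:cost}
 \Gamma(u)\eqset\|z-u\|^2-\E\|z'-u\|^2\ge0,\qquad
 \E[\text{number of queries}]\le a+\beta\,\Gamma(u).
\end{equation}
On the same inputs, such a procedure is
\begin{itemize}
 \item a \emph{solver of width $W$} if $M(z')\le h+W$ with probability at least $1/2$;
 \item a \emph{batch solver of width $\Delta$} if it also receives an arbitrary set $S\subseteq[n]$ of size $r(\Delta)$, and almost surely $\ell_i(z')\le h+\Delta$ for all $i\in S$.
\end{itemize}
\end{definition}

The first lemma starts the hierarchy. Its procedure estimates $\phi$ by sampled tests, each of which is wrong with conditional probability at most $\delta\le1/2$. We analyze the idealized run in which wrong answers are corrected, and account for the errors once, in the proof of Theorem~\ref{thm:main}.

\begin{lemma}\label{lem:base}
Let $m\ge1$, $0<s\le1$, $\Delta\ge1$ and $a_*\eqset Cm^2Rs^{-2}\log(1/\delta)\log(2mR/s)$. With corrected tests, there is a batch solver of order $m$, width $\Delta$, slack $s$ and cost
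\[
 \Bigl(a_*+r(\Delta),\ \frac{16m^3}{s^2}+\frac{a_*+r(\Delta)}{\Delta^2}\Bigr).
\]
\end{lemma}

Proposition~\ref{prop:bag} concerns an expectation, and plain averaging would need polynomially many runs to approximate it. Restarting from the midpoint of two runs reduces the variance geometrically instead.

\begin{lemma}[From batches to all losses]\label{lem:up}
Assume \eqref{eq:KL}. A batch solver of order $m$, width $\Delta\ge1$, slack $\sigma$ and cost $(a,\beta)$ yields a solver of order $m$, width $7\Lambda\Delta$, slack $2\Lambda\sigma$ and cost $(4\Lambda a,2\beta)$.
\end{lemma}

Multiplicative weights then reduce the width on a larger batch.

\begin{lemma}[Width reduction]\label{lem:down}
Let $8\le\Delta\le W$. A solver of order $m+1$, width $W$, slack $\sigma$ and cost $(a,\beta)$ yields a batch solver of order $m$, width $\Delta$, slack $\sigma$ and cost
\[
 \bigl(12\Lambda\,(W/\Delta)\,(a+r(\Delta)),\ 2\beta\bigr).
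\]
\end{lemma}

Alternating these two lemmas $J$ times lowers the width from about $R^{2/3}$ to $56\Lambda$.

\subsection{A Safe Model without Bias}

It remains to pass from logarithmic width to accuracy $\eps$. Like the SoftPlus of \citet{gladin2025}, the function
\[
 \psi(t)\eqset\begin{cases}e^t,&t\le1,\\ et,&t>1\end{cases}
\]
is a convex Lipschitz minorant of the exponential. A bound on the width keeps its argument in the range where it is exact.

\begin{lemma}\label{lem:outer}
Let $y\in\Theta$, $f\ge F^\star$, $h\eqset f+\log n$ and $\tau\eqset1/(57\Lambda)$. Then
\[
 \phi_y(z)\eqset\frac1n\sum_{i=1}^n w_i(y)^{1-\tau}\,\psi\bigl(\tau(\ell_i(z)-f)\bigr)
\]
is a model of order $3$, available after $n$ queries at $y$, and $(\phi_y,1,h)$ is a task. If $z\in\Theta$ satisfies $\phi_y(z)\le1+\sigma$ and $M(z)\le h+56\Lambda$, then
\[
 F\bigl((1-\tau)y+\tau z\bigr)-f\le(1-\tau)\bigl(F(y)-f\bigr)+\sigma .
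\]
\end{lemma}

Thus $O(\Lambda^2)$ successful calls to the finest solver suffice for a given target $f$. The target is found by bisection.

\section{Applications}\label{sec:app}

\subsection{DRO with KL Divergence}

For data $x_1,\dots,x_n$ and a penalty coefficient $\lambda>0$, the robust risk is
\[
 \max_{p}\Bigl\{\sum_i p_iL(x_i,\theta)-\lambda\sum_i p_i\log(np_i)\Bigr\}
 =\lambda\log\Bigl(\frac1n\sum_i e^{L(x_i,\theta)/\lambda}\Bigr),
\]
where $p$ ranges over the simplex. Let $L(x_i,\cdot)$ be convex and $G$-Lipschitz. The maximizer is $p_i=w_i/n$, so the moment condition in Assumption~\ref{asmp} says that the worst-case distribution has effective sample size $1/\sum_ip_i^2\ge n/\kp$ at every $\theta$. For $4\le\kp\le n$ and $60\eps\le\lambda\le GD/2$, Corollary~\ref{cor:tight} shows that the complexity of reaching accuracy $\eps$ is
\begin{equation}\label{eq:dro}
 \min\Bigl\{n,\frac{\kp G^2D^2}{\eps^2}\Bigr\}+\kp\Bigl(\frac{GD}{\lambda}\Bigr)^{2/3}+\frac{G^2D^2}{\eps^2}
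\end{equation}
up to a subpolynomial factor. If the effective sample size is at least $(GD/\lambda)^{2/3}$, the cost is therefore essentially at most that of reading the data once and minimizing a single nonsmooth loss.

The regime $1\ll\kp\ll n$ arises naturally for data of low intrinsic dimension. Suppose that $L(\cdot,\theta)$ is $H$-Lipschitz for all $\theta$, and that every ball of radius $\lambda/H$ centered at a data point contains a fraction at least $\mu$ of the data. The ball around the largest loss gives $e^F\ge\mu e^{M-1}$. Hence $w_i\le e/\mu$, and we may take $\kp=\min\{n,e/\mu\}$. If $\mu\gtrsim\lambda^{d_0}$ and $G,D$ are constants, \eqref{eq:dro} is at most of order $n+\lambda^{-d_0-2/3}+\eps^{-2}$. The earlier approaches involve the products $\lambda^{-d_0}\eps^{-2}$ or $n\lambda^{-2/3}$.

\subsection{DRO with Unbalanced OT}

The unbalanced OT objective considered by \citet{gladin2025} has the same form, with $L(x_i,\theta)$ replaced by a supremum over $x$ of $L(x,\theta)$ minus a transport cost from $x_i$. If every $L(x,\cdot)$ is convex and $G$-Lipschitz and the suprema are finite, they are convex and $G$-Lipschitz too. Under the same moment condition, the upper bound \eqref{eq:dro} applies, with $\lambda$ the temperature of that objective and one exact inner maximization counted as a query.

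\section{Conclusion}

For convex Lipschitz losses with a uniform second-moment bound on the Gibbs weights, the dimension-free complexity of LogSumExp splits into three parts. One must see enough data, minimize a maximum of $\kp$ losses coarsely, and minimize one loss accurately. Up to a subpolynomial factor, these costs add.

Several questions remain. We do not know whether the factor $R^{2/(3J)}$ can be removed while keeping the overhead polylogarithmic. The nested method has large logarithmic factors, and we make no claim about its practical speed. The proof uses the bound on the weights throughout $\Theta$ and does not benefit from smoothness. Finally, averages of many LogSumExp terms, such as the semi-dual of entropic OT, are not covered.

\appendix

\section{Proofs for Section~\ref{sec:main}: The Main Upper Bound}\label{app:upper}

\begin{proof}[Proof of Lemma~\ref{lem:flat}]
Fix $\theta$ and let $I=\{i:w_i\ge1/(4\kp)\}$. Apply Jensen's inequality for the probability vector $(w_i/n)_i$, and then Cauchy--Schwarz on $I$:
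\[
 \kp^{-1/2}\le\exp\Bigl(-\frac1{2n}\sum_iw_i\log w_i\Bigr)\le\frac1n\sum_i\sqrt{w_i}\le\sqrt{|I|/n}+\tfrac12\kp^{-1/2}.
\]
Thus $|I|\ge n/(4\kp)$. Since $\max_jw_j\le n$, every $i\in I$ satisfies $M-\ell_i\le\log(4\kp n)\le b$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:bag}]
Write $r=r(\Delta)$ and $p=r/n$. If $r=n$, the claim follows from convexity. Otherwise, by \eqref{eq:r}, we have $b/p\le\Delta$ and $pk\ge\log R$. For $U\subset[n]$ with $|U|\le n-r$, define
\[
 x_U\eqset\E[Z\mid S\cap U=\emptyset]\in\Theta,\qquad V_U\eqset(M(x_U)-h)_+ .
\]
These are deterministic. Since $h\ge\min_\Theta M$ and $M$ is $1$-Lipschitz, $V_U\le R$.

Suppose that $|U|<k$. By Lemma~\ref{lem:flat}, some $j\notin U$ satisfies $\ell_j(x_U)\ge M(x_U)-b$. Given $S\cap U=\emptyset$, the event $j\in S$ has probability $p_U=r/(n-|U|)\ge p$. By convexity, the point
\[
 y\eqset\E[Z\mid S\cap U=\emptyset,\ j\in S]
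\]
satisfies $\ell_j(y)\le h$. If $p_U=1$, then $x_U=y$ and $V_U\le b$. Otherwise $x_U=p_Uy+(1-p_U)x_{U\cup\{j\}}$, so
\[
 M(x_U)-h\le b+\ell_j(x_U)-h\le b+(1-p_U)\bigl(\ell_j(x_{U\cup\{j\}})-h\bigr).
\]
Therefore $V_U\le b+(1-p)V_{U\cup\{j\}}$. Start from $U=\emptyset$ and iterate $k$ times, or until $p_U=1$. This gives
\[
 M(\E Z)-h\le V_\emptyset\le b/p+(1-p)^kR\le\Delta+1\le2\Delta. \qedhere
\]
\end{proof}

\paragraph{Chaining.}
We repeatedly use the following consequence of \eqref{eq:cost}. Call procedures of cost $(a,\beta)$ one after another, each from the previous output. The tasks and the decision to stop may depend on the past. Suppose that $u$ is feasible for all the tasks and that the expected number of calls is finite. Then the squared distances to $u$ form a bounded supermartingale. Summing \eqref{eq:cost} conditionally on the past gives
\begin{equation}\label{eq:chain}
 \E[\text{number of queries}]\le a\,\E[\text{number of calls}]+\beta\,\Gamma(u),
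\end{equation}
where $\Gamma(u)\ge0$ now refers to the whole chain. Intermediate steps that do not increase the distance to $u$ preserve this bound.

\begin{proof}[Proof of Lemma~\ref{lem:base}]
Fix a task with $A+s\le2$ and a feasible point $u$. Note that $A\ge\phi(u)\ge0$.

\emph{Tests.} A test at $x$ with gap $\gamma>0$ must accept if $\phi(x)\le A+s-\gamma$ and reject if $\phi(x)>A+s$. In between, either answer is correct. If $\gamma>A+s$, we reject without queries, which is correct because $\phi\ge0$. Otherwise $\gamma\le2$. We then average $\lceil20mR\gamma^{-2}\log(1/\delta)\rceil$ independent samples $\phi_\xi(x)\in[0,mR]$, and accept if the average is at most $A+s-\gamma/2$.

When acceptance is required, a sample has variance at most $mR\phi(x)\le2mR$, and Bernstein's inequality bounds the error probability by $\delta$. When rejection is required, an error puts the average below $(1-\frac{\gamma}{2(A+s)})\phi(x)$, and the multiplicative Chernoff bound again gives $\delta$. A test uses at most $V/\gamma^2$ queries, where $V=Cm^2R\log(1/\delta)$. From now on all answers are correct.

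\emph{The model constraint.} Put $z_0=z$ and $\eta=s/(4m^2)$. At time $t=0,1,\dots$, draw $\zeta_t$ uniformly from $[0,st/4]$ and test $z_t$ with gap $s/2+\zeta_t$. If the test accepts, return $z_t$. Otherwise draw a fresh stochastic subgradient $\hat g_t$ of $\phi$ at $z_t$ and set $z_{t+1}=\Pi(z_t-\eta\hat g_t)$. Let $T$ be the return time. The returned point satisfies $\phi\le A+s$.

A step taken where $\phi$ is already small can move away from $u$. The random gaps make such steps rare enough. Let $\nu_t=(A+s/2-\phi(z_t))_+$. We claim that
\begin{equation}\label{eq:waste}
 \E[\nu_t\mathbf 1_{T>t}]\le\frac{st}4\,\Prob(T=t).
\end{equation}
Condition on the history before $\zeta_t$ is drawn, on the event that $T\ge t$ and $\nu_t>0$. The test accepts whenever $\zeta_t\le\nu_t$. If $\nu_t\ge st/4$, it accepts surely and there is no contribution to the left side. Otherwise it accepts with probability at least $4\nu_t/(st)$. This proves \eqref{eq:waste}.

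On the event $T>t$, convexity and $\phi(u)\le A$ show that the step decreases $\|z_t-u\|^2$ in conditional expectation by at least
\[
 2\eta(\phi(z_t)-A)-\eta^2m^2\ge\tfrac34\eta s-2\eta\nu_t .
\]
Sum over $t<t_0$, and use \eqref{eq:waste} together with
\[
 \sum_{t<t_0}t\,\Prob(T=t)\le\E\min\{T,t_0\}=\sum_{t<t_0}\Prob(T>t).
\]
The expected decrease up to time $\min\{T,t_0\}$ is at least $\frac14\eta s\,\E\min\{T,t_0\}$. Letting $t_0\to\infty$, we find that $T$ is almost surely finite and
\[
 0\le\E T\le16m^2\,\Gamma(u)/s^2\le16m^2R^2/s^2 .
\]

The gradient steps cost at most $m\E T$ queries in expectation. The test at time $0$ costs at most $4V/s^2$. Given $T\ge t\ge1$, the test at time $t$ has expected cost at most
\[
 \frac4{st}\int_0^\infty\frac{V\,d\zeta}{(s/2+\zeta)^2}=\frac{8V}{s^2t}.
\]
By Jensen's inequality, all tests together cost at most $8Vs^{-2}(2+\log(1+\E T))\le a_*$ in expectation. We have built a procedure of slack $s$ and cost $(a_*,16m^3/s^2)$.

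\emph{The batch constraints.} Run this procedure and query all $i\in S$ at its output $x$. If all values are at most $h+\Delta$, return $x$. Otherwise choose $i\in S$ with $\ell_i(x)>h+\Delta$, move to $\Pi(x-\Delta g_i(x))$, and repeat. Since $\langle g_i(x),x-u\rangle\ge\ell_i(x)-\ell_i(u)>\Delta$, each such move decreases the squared distance to $u$ by at least $\Delta^2$. The other steps do not increase it in expectation. The expected number of moves is therefore at most $\Gamma(u)/\Delta^2$, with $\Gamma$ referring to the whole loop. The number of rounds is one more than the number of moves, so \eqref{eq:chain} gives the stated cost.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:up}]
Let $T=2\Lambda$, assume $A+T\sigma\le2$, and put $z_0=z$. For $t=0,\dots,T-1$, run the batch solver twice from $z_t$ on the task $(\phi,A+t\sigma,h+3t\Delta)$. The two runs are independent and use fresh uniformly random batches. Let $z_{t+1}$ be the midpoint of their outputs, and return $z_T$. By convexity, $\phi(z_T)\le A+T\sigma$.

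The sets $K_t=K(\phi,A+t\sigma,h+3t\Delta)$ increase with $t$, so every $u\in K_0$ is feasible for all calls. By convexity of the squared distance, the midpoint makes at least the expected progress toward $u$ of a single run. One round therefore has cost $(2a,2\beta)$, and \eqref{eq:chain} gives the total cost $(4\Lambda a,2\beta)$.

To bound the width, we let the comparison point change. Write $\E_t$ for expectation given the history up to $z_t$, and $Z_t$ for the output of one run in round $t$. Take any $u_0\in K_0$ and put $u_{t+1}\eqset\E_tZ_t$. Convexity gives $\phi(u_{t+1})\le A+(t+1)\sigma$. Proposition~\ref{prop:bag} at level $h+3t\Delta+\Delta$ gives $M(u_{t+1})\le h+3(t+1)\Delta$. Hence $u_{t+1}\in K_{t+1}$.

The point $u_t\in K_t$ is determined before round $t$, so \eqref{eq:cost} applies to it. By independence of the two runs,
\[
 \E_t\|z_{t+1}-u_{t+1}\|^2=\tfrac12\E_t\|Z_t-\E_tZ_t\|^2\le\tfrac12\E_t\|Z_t-u_t\|^2\le\tfrac12\|z_t-u_t\|^2 .
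\]
It follows that $\E\|z_T-u_T\|^2\le2^{-T}R^2\le1/2$. With probability at least $1/2$ we have $\|z_T-u_T\|\le1$, and then $M(z_T)\le h+3T\Delta+1\le h+7\Lambda\Delta$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:down}]
Put $v_i=(\ell_i-h)_+$. These functions are convex and $1$-Lipschitz. They vanish on the nonempty feasible set, so they take values in $[0,R]$.

\emph{One block.} Let $T=\lceil2\Lambda W/\Delta\rceil\le3\Lambda W/\Delta$. Starting from $z_0$, perform rounds $t=1,\dots,T$. In round $t$, define a probability vector on $S$ and a model of order $m+1$ by
\[
 p_i^t\propto\exp\Bigl(\frac1W\sum_{1\le t'<t}v_i(z_{t'})\Bigr),\qquad
 \phi^t=\phi+\sum_{i\in S}p_i^tv_i .
\]
The task $(\phi^t,A,h)$ has the same feasible set as $(\phi,A,h)$. Call the solver on it from the current point, and query all $i\in S$ at the output. Repeat from that output until $v_i\le W$ for all $i\in S$, and call the result $z_t$. This takes at most two calls in expectation.

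Both parts of $\phi^t$ are nonnegative, so $\phi(z_t)\le A+\sigma$ and $\sum_ip_i^tv_i(z_t)\le2$. Since $e^x\le1+2x$ on $[0,1]$, the sum of the unnormalized weights grows by a factor of at most $1+4/W$ per round. Consequently, for $\bar z=\frac1T\sum_{t=1}^Tz_t$ and every $i\in S$,
\[
 v_i(\bar z)\le\frac1T\sum_{t=1}^Tv_i(z_t)\le\frac{W\log n}{T}+4\le\Delta .
\]
Also $\phi(\bar z)\le A+\sigma$. Thus $\bar z$ has the required width and slack.

\emph{Paying for the block.} The average may retain little of the progress made in late rounds. After each block we therefore toss a fair coin. On heads we return $\bar z$. On tails we reset the weights and start a new block from $z_T$.

Fix a feasible $u$, and consider the infinite sequence of blocks, which is independent of the coins. Let $d_j$ be the expected squared distance to $u$ at the start of block $j\ge1$. Then $d_j\ge d_{j+1}$, and by convexity the average of block $j$ has expected squared distance at most $d_j$. This average is returned with probability $2^{-j}$, so
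\[
 \Gamma(u)\ge d_1-\sum_{j\ge1}2^{-j}d_j=\sum_{j\ge1}2^{-j}(d_j-d_{j+1})\ge0 .
\]
Block $j$ is executed with probability $2^{1-j}$. By \eqref{eq:chain}, its expected cost is at most $2T(a+r(\Delta))+\beta(d_j-d_{j+1})$. The total expected cost is thus at most $4T(a+r(\Delta))+2\beta\,\Gamma(u)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:outer}]
Let $\theta^\star$ minimize $F$, and write $w_i=w_i(y)$. We have $M(\theta^\star)\le F^\star+\log n\le h$, and hence $\ell_i-f\le\log n+R$ on $\Theta$. By Jensen's inequality, $\bar w\eqset\frac1n\sum_iw_i^{1-\tau}\le1$. Drawing $i$ with probability proportional to $w_i^{1-\tau}$ represents $\phi_y$ as the mean of the functions $\bar w\,\psi(\tau(\ell_i-f))$. They are convex, have subgradients of norm at most $e\tau\le1$, and take values between $0$ and $e(1+\tau R)\le3R$. So $\phi_y$ is a model of order $3$.

By $\psi\le\exp$ and H\"older's inequality,
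\[
 \phi_y(\theta^\star)\le\Bigl(\frac1n\sum_iw_i\Bigr)^{1-\tau}\Bigl(\frac1n\sum_ie^{\ell_i(\theta^\star)-f}\Bigr)^{\tau}=e^{\tau(F^\star-f)}\le1,
\]
so $\theta^\star$ is feasible. Finally, if $M(z)\le h+56\Lambda$, then $\tau(\ell_i(z)-f)\le1$ for all $i$, and $\psi$ equals the exponential at these arguments. By convexity of the losses,
\[
 e^{F((1-\tau)y+\tau z)}\le\frac1n\sum_ie^{(1-\tau)\ell_i(y)+\tau\ell_i(z)}=e^{(1-\tau)F(y)+\tau f}\,\phi_y(z).
\]
Take logarithms and use $\log(1+\sigma)\le\sigma$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:new}]
Since $R^{2/(3\Lambda)}\le2$, we may assume $J\le\Lambda$. Set
\[
 \omega=R^{2/(3J)},\qquad\Delta_j=8\omega^j,\qquad r_j=r(\Delta_j),\qquad
 s=\frac{\tau\eps}{4(2\Lambda)^{J+1}},\qquad\delta=e^{-C_1\Lambda^2},
\]
where $0\le j\le J$ and $C_1$ is an absolute constant chosen below. For now the tests are corrected.

\emph{The hierarchy.} Apply Lemma~\ref{lem:base} with $m=J+3$ and width $\Delta_J=8R^{2/3}$, and then Lemma~\ref{lem:up}. Call the resulting solver $\mathcal S_J$. For $j=J-1,\dots,0$, obtain $\mathcal S_j$ from $\mathcal S_{j+1}$ by Lemma~\ref{lem:down} with $\Delta=\Delta_j$, followed by Lemma~\ref{lem:up}. Then $\mathcal S_j$ has order $j+3$, width $7\Lambda\Delta_j$ and slack $(2\Lambda)^{J-j+1}s$. Its cost $(a_j,\beta_j)$ is given by
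\begin{align*}
 a_J&=4\Lambda(a_*+r_J), & \beta_J&=\frac{32(J+3)^3}{s^2}+\frac{2(a_*+r_J)}{\Delta_J^2},\\
 a_j&=336\Lambda^3\omega\,(a_{j+1}+r_j), & \beta_j&=4\beta_{j+1}.
\end{align*}
We have $a_*\le\Lambda^{CJ}R/\eps^2$. By \eqref{eq:r},
\[
 \omega^{j+1}r_j\le5\Lambda(n\omega+\kp R^{2/3})\quad(j<J),\qquad
 \omega^Jr_J\le5\Lambda(n+\kp R^{2/3}).
\]
Also $R^2/\Delta_J^2\le R^{2/3}=\omega^J$. Unrolling the recursions, we find that one call to $\mathcal S_0$ has expected cost at most
\begin{equation}\label{eq:S0}
\begin{aligned}
 a_0+\beta_0R^2
 &\le\Lambda^{CJ}\Bigl(\omega^J(a_*+r_J)+\sum_{j<J}\omega^{j+1}r_j+\frac{R^2}{\eps^2}\Bigr)\\
 &\le\Lambda^{CJ}\Bigl(n\omega+\kp R^{2/3}+\frac{R^2}{\eps^2}\Bigr).
\end{aligned}
\end{equation}
The solver $\mathcal S_0$ has order $3$, width $56\Lambda$ and slack $\tau\eps/4$.

\emph{A fixed target.} Let $f\ge F^\star$ and $h=f+\log n$, and start from any $y\in\Theta$. Call $\mathcal S_0$ on $(\phi_y,1,h)$ until its output $z$ satisfies $M(z)\le h+56\Lambda$, which is checked with $n$ queries. This takes at most two calls in expectation. Replace $y$ by $(1-\tau)y+\tau z$. By Lemma~\ref{lem:outer}, after $\Lambda/\tau=57\Lambda^2$ such rounds,
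\[
 F(y)-f\le e^{-\Lambda}R+\eps/4\le\eps/2 .
\]
The expected number of queries is at most a number $\bar Q$ of the same form as the right side of \eqref{eq:S0}.

\emph{Test errors.} Now use the actual tests, and abort after $4\bar Q$ queries. The actual and idealized runs agree until the first wrong answer. A test that can be wrong makes at least one query, so a wrong answer occurs within the budget with probability at most $4\bar Q\delta$. The bound $\bar Q$ depends on $\delta$ only through the factor $\log(1/\delta)$ in $a_*$. Hence $\bar Q\le C_1e^{C\Lambda^2}$ with $C$ independent of $C_1$, and a large $C_1$ gives $4\bar Q\delta\le1/4$. By Markov's inequality, the idealized run exceeds the budget with probability at most $1/4$. Thus, for $f\ge F^\star$, the actual run finds a point with $F\le f+\eps/2$ with probability at least $1/2$. For any $f$, it respects the budget, and its output can be verified with $n$ queries.

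\emph{Bisection.} Take any $y_0\in\Theta$ and start from $[f_-,f_+]=[F(y_0)-R,F(y_0)]$. At the midpoint $f$, make $\Lambda$ independent runs. If one returns a point with $F\le f+\eps/2$, store it and set $f_+=f$. Otherwise set $f_-=f$. After at most $\Lambda$ steps, $f_+-f_-\le\eps/2$. Except with probability $\Lambda2^{-\Lambda}\le1/3$, the inequality $f_-\le F^\star$ is preserved throughout. The last stored point, or $y_0$ if there is none, then satisfies $F\le f_++\eps/2\le F^\star+\eps$. The weights were constrained only through \eqref{eq:KL}.
\end{proof}

\section{Proofs for Section~\ref{sec:main}: Sampling and Lower Bounds}\label{app:rest}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:sample}]
We combine self-normalized importance sampling \citep{agapiou2017} with multilevel randomization \citep{blanchet2015,levy2020}. Fix $\theta$, and let $g=\frac1n\sum_iw_ig_i\in\partial F(\theta)$. For $m$ independent uniform indices $i_t$, put
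\[
 \hat g=\frac{\sum_te^{\ell_{i_t}}g_{i_t}}{\sum_te^{\ell_{i_t}}},\qquad\bar w=\frac1m\sum_tw_{i_t}.
\]
Then $\|\hat g\|\le1$ and $\bar w\hat g=\frac1m\sum_tw_{i_t}g_{i_t}$. Hence $\|\hat g-g\|\le|1-\bar w|+\|\bar w\hat g-g\|$, which gives $\E\|\hat g-g\|^2\le4\kp/m$.

Let $\hat g_j$ use $m=\lceil\kp\rceil2^j$ indices, and put $j_0=\lceil\log_2(144R^2/\eps^2)\rceil$. Draw $j\ge1$ with probability $2^{-j}$ and use the estimator
\[
 \hat g_0+\mathbf 1_{j\le j_0}\,2^j(\hat g_j-\hat g_{j-1}).
\]
Its mean is $\E\hat g_{j_0}$, which is within $\eps/(6R)$ of $g$. Its second moment is at most $2+48j_0$, and its expected cost is $O(\kp j_0)$. The averaged projected subgradient method with $O(j_0R^2/\eps^2)$ steps therefore has expected error at most $\eps/12+\eps/6=\eps/4$. Abort it at twelve times the bound on its expected cost. By Markov's inequality, it fails with probability at most $1/4+1/12=1/3$.
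\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}\ref{it:lower}]
\emph{Replication.} Consider an instance with $n'\le n$ losses whose Gibbs weights never exceed $\kp/2$. Make $n_i\in\{\lfloor n/n'\rfloor,\lceil n/n'\rceil\}$ copies of loss $i$, where $\sum_in_i=n$, and add the constant $\log(n/(n'n_i))$ to each copy. This leaves $F$ unchanged and at most doubles the weights. The new instance satisfies Assumption~\ref{asmp}, because $\frac1n\sum_iw_i^2\le\max_iw_i$. A query to it is simulated by one query to the original. It thus suffices to prove each of the three bounds for instances of the original kind.

\emph{The first term.} Let
\[
 m=\lfloor\kp/4\rfloor,\qquad\alpha=20\eps\le\tfrac13,\qquad
 d=\min\bigl\{\lfloor n/m\rfloor,\lfloor R^2/(4\alpha^2)\rfloor\bigr\}\ge1 .
\]
The set $\Theta=[-\alpha,\alpha]^d$ has diameter at most $R$. Use $d$ groups of $m$ losses. In group $j$, one loss in a uniformly random position equals $\chi_j\theta_j$, where $\chi_j$ is a uniform sign. The other losses equal $-\log m$. All choices are independent. Then
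\[
 me^{F(\theta)}=\frac1d\sum_je^{\chi_j\theta_j}+1-\frac1m ,
\]
and all weights are at most $me^{2\alpha}\le\kp/2$. The minimum is attained at $\theta=-\alpha\chi$. If $\chi_j\theta_j\ge0$ for at least $d/8$ coordinates, then
\[
 F(\theta)-F^\star\ge\log\bigl(1+(1-e^{-\alpha})/16\bigr)>\alpha/20=\eps .
\]

Suppose that an algorithm makes $q\le dm/40$ queries. At most $2q/m$ groups receive more than $m/2$ of them. If a group has received at most $m/2$ queries, all unsuccessful, the next query to it finds the nonconstant loss with probability at most $2/m$. So at most $4q/m\le d/10$ nonconstant losses are found in expectation. Given the transcript, the remaining signs are uniform. The fraction $X$ of output coordinates with $\chi_j\theta_j\ge0$ therefore has $\E X\ge9/20$. Since $X\le1$,
\[
 \Prob(X\ge1/8)\ge\frac{9/20-1/8}{7/8}>\frac13 .
\]
Hence $Q>dm/40\ge c\min\{n,\kp R^2/\eps^2\}$. In particular, $Q\ge c\kp$.

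\emph{The other terms.} We use the following form of \citet[Theorem~3 and Table~1]{carmon2021}. For $n'\ge1$ and $\gamma\le R/C$, a randomized algorithm that finds, with probability $2/3$ and in every dimension, a $\gamma$-minimizer of the maximum of $n'$ convex $1$-Lipschitz functions on a ball of diameter $R$ needs at least
\[
 c\bigl(n'(R/\gamma)^{2/3}+(R/\gamma)^2\bigr)
\]
queries. Taking $n'=1$ and $\gamma=\eps$ gives the third term. For the second, take $n'=\lfloor\kp/2\rfloor$ and $\gamma=1+\log\kp$. The weights are at most $n'$, and an $\eps$-minimizer of $F$ is a $\gamma$-minimizer of $M$. In either case, if $\gamma>R/C$, the term in question is $O(\kp)$ and is already covered.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tight}]
The lower bound follows from part \ref{it:lower} and $\kp\le N$. If $n\ge\kp R^2/\eps^2$, the upper bound follows from part \ref{it:sample}. Otherwise $n\le N$, so $\Lambda=O(\log N)$. Apply part \ref{it:new} with $J=\lceil\sqrt{\log N/\log\log N}\,\rceil$.
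\end{proof}

\end{document}
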